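# Parallel Tests and Peer Effects: Three Scores Identify What Two Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scores per student are needed to identify peer effects when students sort into classrooms arbitrarily, teachers have unrestricted test specific effects, and every score is measured with error. We assume that the tests are parallel, in the sense that each student's shocks can be permuted across tests. The shock distributions are unknown and may differ from student to student. A rank condition is required, which holds generically and whenever ability shocks are independent and non-normal. Three tests then identify the entire matrix of peer effects in classes of four or more in which everyone influences at least two classmates. The matrix can be estimated at the parametric rate without network data, covariates or variation in class size. Two tests are not enough even for the single coefficient of the linear-in-means model, which is unidentified on a dense set of distributions. The exact number of tests is three for that model, four when students work in pairs, and five for groups of two. Five tests also identify the peer coefficient when every classroom has its own unobserved and endogenous friendship network.

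## 1 Introduction

We study what repeated measurements of one skill reveal about peer effects when groups are not formed at random. Kuersteiner, Prucha and Zeng (2024), henceforth KPZ, propose to subtract two closely related test scores. The difference removes permanent ability, and with it the consequences of sorting. The correlation that remains among classmates is attributed to peer effects.

That attribution rests on two exclusions. Unobserved classroom effects must be the same in both tests, and so must measurement errors. A teacher who is better at teaching one of the two subjects violates the first exclusion, and a lucky guess violates the second. Small violations matter. We show that test specific teacher effects accounting for two to five percent of the variance of score differences would reproduce the range of estimates in KPZ without any peer effect. The correlated effects problem of Manski (1993) and Angrist (2014) therefore survives differencing. This paper asks whether repeated testing can solve it, and with how many tests.

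We drop both exclusions. Each classroom has an unrestricted effect in each test, and each score has its own measurement error. Students may sort on any feature of the distributions of their shocks. Our first result is that, with $T$ parallel tests, one complex-valued contrast of the scores has $T$-th moments that separate the contributions of the individual shocks. A student's own total score is a valid instrument for these moments.

Our main results characterize identification. We attach to every matrix of peer effects a finite dimensional space of polynomials of degree $T$. The data generically reveal this space. Conversely, on a dense set of distributions, nearby matrices with the same space are exactly observationally equivalent, so no other feature of the data can separate them. Computing the spaces gives the thresholds stated in the abstract. In particular, three tests reveal who influences whom and by how much, while two tests fail for a single coefficient on the complete network. For that coefficient we give a closed form estimator based on three tests.

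Earlier solutions rely on other sources of variation. Lee (2007), Graham (2008), Rose (2017) and Kuersteiner, Prucha and Zeng (2023) combine restrictions on the errors with variation in group size, group type or network structure. Pereda-Fernández (2017) uses higher order moments of test scores under random assignment of students and teachers. Arcidiacono et al. (2012) and Miraldo, Propper and Rose (2021) need peer groups that change over time. For unknown networks, de Paula, Rasul and Souza (2025) use exogenous regressors in a long panel, and Lewbel, Qu and Tang (2023) use covariates and exogenous links. Boot and Juodis (2026) allow for a short panel, an unknown network and time effects. They test for the absence of peer effects using time varying regressors, but do not measure the effects.

Several of our tools have precedents. The contrast comes from the formula for cumulants of Good (1975). Instruments that shift higher moments are in the spirit of Rigobon (2003) and Lewbel (2012). Recovering loadings from non-normal shocks is the subject of independent component analysis; see Kagan, Linnik and Rao (1973), Bonhomme and Robin (2009), and, for derivatives of the log characteristic function away from zero, Yeredor (2000). The closest analogue of our criterion is that of Wang and Seigal (2024), which involves the span of the squared loadings. In this literature the shocks are unconditionally independent, and one observation per unit is enough. Sorting destroys that independence, which is why the number of tests matters here. We also use the splitting theorem of Lovitz and Petrov (2023).

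Section 2 presents the model and its moment restrictions. Section 3 treats models with one coefficient and discusses Project STAR. Section 4 gives the general identification results, and Section 5 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Scores and Group Selection

A classroom has $n\ge2$ students who take $T\ge2$ tests. Let $y_t$ be the $n\times1$ vector of scores in test $t$, and let $Y=(y_1,\dots,y_T)$. We observe many classrooms and omit the classroom index until it is needed. We write $\mathbf 1$ for the vector of ones and $\iota_k$ for the $k$-th unit vector.

**Assumption 1.** For $t=1,\dots,T$,
$$y_t=\mu+\alpha_t\mathbf 1+(I+G)u_t+e_t, \tag{1}$$
where $G$ has zero diagonal and $|G_{ij}|<1$ for all $i,j$.

The vector $\mu$ collects everything that is test invariant, including permanent ability and its effect on classmates. The scalar $\alpha_t$ is the effect of the teacher and the classroom in test $t$. The variable $u_{it}$ is test specific ability or effort, which affects classmates through $G$. The variable $e_{it}$ is measurement error, which does not.

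We leave the joint distribution of $\mu$ and $\alpha=(\alpha_1,\dots,\alpha_T)$ unrestricted and do not model the assignment to classrooms. Apart from covariates, the equation of KPZ is the case $T=2$, $\alpha_1=\alpha_2$, $e_t=0$ and $G=\rho M$ with $M$ known.

### 2.2 Peer Effects

In the *linear-in-means model*, $G=\rho(\mathbf 1\mathbf 1'-I)/(n-1)$ with $|\rho|<1$. We also consider other known networks and the case where $G$ is entirely unknown. In the latter case students are labeled by an observable such as their seat, and $G$ is common to the classrooms under study. All statements can be read conditionally on covariates, so $G$ may be an unknown function of class composition. Only in Section 3.2 is $G$ random.

Each shock enters the scores through a vector that we call its *loading*. The classroom effect has loading $b_0=\mathbf 1$. For $k=1,\dots,n$, the shocks $s_k=(u_{k1},\dots,u_{kT})$ have loading $b_k=(I+G)\iota_k$, and the errors $s_{n+k}=(e_{k1},\dots,e_{kT})$ have loading $b_{n+k}=\iota_k$.

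### 2.3 Parallel Tests

**Assumption 2.** The joint distribution of $(\mu,\alpha,G,s_1,\dots,s_{2n})$ does not change when the entries of any single $s_k$ are permuted. All variables have finite moments of order $2T$.

The leading case is the *conditionally i.i.d. model*. There, an information set $\mathcal Z^*$ contains $\mu$, $\alpha$, $G$ and whatever determined the assignment. Given $\mathcal Z^*$, all $u_{it}$ and $e_{it}$ are independent, with distributions that do not depend on $t$. These distributions are themselves random and unrestricted. Erratic students may be grouped together, for example, and assigned to teachers with particular strengths.

Let $\omega=\exp(2\pi\mathrm i/T)$ and define the total and the contrast
$$w=\sum_{t=1}^Ty_t,\qquad z=\sum_{t=1}^T\omega^ty_t .$$
For $T=2$, $z$ is the score difference used by KPZ. Put $\zeta_0=\sum_t\omega^t\alpha_t$ and $\zeta_k=\sum_t\omega^ts_{kt}$ for $k\ge1$.

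**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $\kappa_k=E[\zeta_k^T\mid w,G]$. For every homogeneous polynomial $f$ of degree $T$,*
$$E[f(z)\mid w,G]=\sum_{k=0}^{2n}\kappa_kf(b_k). \tag{2}$$
*The variables $\kappa_k$ with $k\ge1$ are real.*

A polynomial that vanishes at all loadings thus gives a conditional moment restriction. Such restrictions are informative when the $\kappa_k$ vary with the totals, as one would expect near the floor or the ceiling of a test. We use the next assumption only as a primitive sufficient condition for this variation. It is never imposed on the competing explanations of the data.

**Assumption 3.** The $u_{kt}$ are mutually independent and independent of $(\mu,\alpha,G,e_1,\dots,e_T)$. The distribution $F_k$ of $u_{kt}$ is neither normal nor degenerate.

Normality has to be excluded. In the linear-in-means model with $\rho>0$ and i.i.d. normal $u_{it}$, the covariance matrix of $(I+G)u_t$ is $aI+a'\mathbf 1\mathbf 1'$ with $a,a'>0$. For every $T$, the same data arise with $\rho=0$ and a normal term added to $\alpha_t$.

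## 3 Estimation

### 3.1 The Linear-in-Means Model

Let $T=3$ and $n\ge3$. Choose bounded real functions $h_1,\dots,h_n$ of $w$ with $\sum_ih_i=0$, such as the centered within-class ranks of the totals. With $\bar z$ the class mean of $z$, define
$$m_0=\frac{n^2}{n^2-3n+3}\sum_ih_i(z_i-\bar z)^3,\qquad m_1=\frac{n^2\bar z}{n-2}\sum_ih_i(z_i-\bar z)^2,\qquad m_2=n^2\bar z^2\sum_ih_i(z_i-\bar z),$$
and
$$N=\operatorname{Re}(m_2-2m_1+m_0),\qquad D=\operatorname{Re}\Big(m_1-m_0+\frac{m_2-m_1}{n-1}\Big).$$
Given classrooms $c=1,\dots,C$, the estimator is $\hat\rho=\sum_cN_c/\sum_cD_c$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold for the linear-in-means model with $T=3$ and $n\ge3$.*

*(i) We have $E[N-\rho D\mid w]=0$ and*
$$E[D\mid w]=\rho\Big(1-\frac{\rho}{n-1}\Big)\Big(\frac n{n-1}\Big)^2\sum_{k=1}^nh_k\kappa_k. \tag{3}$$

*(ii) Let the classrooms be independent but not necessarily identically distributed, and put $g_c=N_c-\rho D_c$. Suppose that, for constants $K,\eta>0$, we have $3\le n_c\le K$, $|h_{ci}|\le K$, $E|z_c|^{6+\eta}\le K$ and $C^{-1}\sum_cEg_c^2\ge1/K$. Then*
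$$\sum_cg_c\Big/\Big(\sum_cg_c^2\Big)^{1/2}\to_d\mathcal N(0,1).$$
*If also $|C^{-1}\sum_cED_c|\ge1/K$, then $\hat\rho-\rho=O_p(C^{-1/2})$ and $(\hat\rho-\rho)/\hat s\to_d\mathcal N(0,1)$, where $\hat s^2=\sum_c(N_c-\hat\rho D_c)^2/(\sum_cD_c)^2$.*

Inverting the first statistic in (ii) gives confidence sets of the Anderson–Rubin type, which remain valid when $\rho=0$ or the instrument is weak. In the conditionally i.i.d. model the theorem may be applied given $\mathcal Z^*$, so that dependence between classrooms caused by the assignment does no harm.

The estimator is also valid under a mean restriction like that of KPZ. Replace the invariance in Assumption 2 by two conditions: each $s_{kt}$ has mean zero given $\mathcal Z^*$ and all other shocks, and its variance given $\mathcal Z^*$ does not depend on $t$. A mixed cubic monomial in the $\zeta_k$ either contains some $\zeta_k$ with $k\ge1$ to the first power or equals $\zeta_0\zeta_k^2$. In both cases its mean given $\mathcal Z^*$ is zero. Hence (2) holds given $\mathcal Z^*$, and Theorem 3.1 applies with $h$ a function of predetermined covariates.

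### 3.2 Unobserved Networks

Now let $G=\rho A$, where $A$ is the adjacency matrix of an undirected friendship network. The network is unobserved and differs across classrooms. It may depend on $\mu$, on $\alpha$ and on the distributions of the shocks.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $T=5$, $|\rho|<1$ and $G=\rho A$, where $A$ is a random symmetric matrix of zeros and ones. For any two classmates $i\ne j$,*
$$E[z_i^2z_j^2(z_i-z_j)\mid w_i,w_j]=\frac{\rho}{(1-\rho)^2}\,E[z_iz_j(z_i-z_j)^3\mid w_i,w_j]. \tag{4}$$
*This equation identifies $\rho$ unless the expectation on the right is almost surely zero. That case does not occur if $\rho\ne0$, $\Pr(A_{ij}=1)>0$ and Assumption 3 holds.*

Only two students per classroom need to be observed. A third student who is linked to both acts on them like a classroom effect, and one who is linked to only one of them acts like measurement error. The model leaves room for both.

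### 3.3 Implications for Project STAR

Consider the quadratic moment of KPZ with classes of equal size, no covariates and centered score differences. Let $\chi$ be the intraclass correlation of the differences. The population moment is zero at the value $\rho^*$ that solves
$$\Big(\frac{1+\rho^*}{1-\rho^*/(n-1)}\Big)^2=1+\frac{n\chi}{1-\chi}.$$
For $n=20$, the values $\rho^*=0.2$ and $\rho^*=0.4$ correspond to $\chi=0.023$ and $\chi=0.050$. If $\rho=0$, test specific teacher effects with these variance shares would generate the reported estimates. This calculation measures sensitivity and is not evidence that such effects are present.

Two tests do allow the hypothesis $\rho=0$ to be examined. For $T=2$ and $n\ge3$, the calculation behind Theorem 3.1 gives
$$E\Big[n\bar z\sum_ih_i(z_i-\bar z)-\frac n{n-2}\sum_ih_i(z_i-\bar z)^2\,\Big|\,w\Big]=\frac{n\rho}{n-1}\Big(1-\frac\rho{n-1}\Big)\sum_{k=1}^nh_k\kappa_k. \tag{5}$$
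The right side vanishes when $\rho=0$, whatever the teacher effects and measurement errors. We show next that two tests cannot in general determine the size of a nonzero $\rho$.

## 4 Identification

Let $\mathcal G$ be the set of matrices $G$ as in Assumption 1 for which $I+G$ is invertible. For $G\in\mathcal G$, let $\mathcal P_T(G)$ be the convex set of distributions of $Y$ that have a density and can be generated under Assumptions 1 and 2. The identified set at $P$ is $\Theta(P)=\{G\in\mathcal G:P\in\mathcal P_T(G)\}$. The terms open and dense refer to the norm
$$\|P-P'\|=\int(1+|Y|^{2T})\,d|P-P'|,$$
which controls both total variation and moments.

**Definition 4.1.** Let $x\in\mathbb R^n$ be a vector of variables. Let $\mathcal V_T(G)$ be the complex span of the polynomials $(b_k'x)^T$, $k=0,\dots,2n$. Let $\mathcal W(P)$ be the span of $\mathcal V_T(0)$ and of the polynomials $E_P[h(w)(x'z)^T]$, where $h$ ranges over bounded measurable functions. A distribution $P\in\mathcal P_T(G)$ is *regular* if $\mathcal W(P)=\mathcal V_T(G)$.

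The space $\mathcal W(P)$ is observable, and Theorem 2.1 shows that it is contained in $\mathcal V_T(G)$. Regularity is therefore a rank condition.

**Theorem 4.1.** *Fix $T\ge2$ and $G_0\in\mathcal G$.*

*(i) The regular distributions are open and dense in $\mathcal P_T(G_0)$ and include all those generated under Assumption 3. If $P$ is regular and $G\in\Theta(P)$, then $\mathcal V_T(G)\supseteq\mathcal V_T(G_0)$.*

*(ii) For each $P$ in a dense subset of $\mathcal P_T(G_0)$, there is a neighborhood of $G_0$ in which every $G$ with $\mathcal V_T(G)=\mathcal V_T(G_0)$ belongs to $\Theta(P)$.*

*(iii) For $T=2$, part (ii) remains true when $\mathcal P_T$ and $\Theta$ are defined by the conditionally i.i.d. model.*

The conditions in (i) and (ii) coincide when the two spaces have equal dimension. Part (ii) concerns the whole distribution of the scores, so the failure cannot be repaired by using further moments. Part (iii) shows that, with two tests, it cannot be repaired by assuming conditional independence either.

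The next theorem determines when the space pins down the matrix. Column $k$ of $G$ lists the effects of student $k$ on each classmate.

**Theorem 4.2.** *Let $P\in\mathcal P_T(G_0)$ be regular and let $G\in\Theta(P)$. A nonzero column of $G_0$ equals the corresponding column of $G$ in each of the following cases:*

*(a) $T\ge3$, $n\ge4$ and the column has at least two nonzero entries;*

*(b) $T\ge4$ and $n\ge3$;*

*(c) $T\ge5$.*

Identification is global and requires no sparsity, symmetry, sign restriction or row normalization. Zero columns must be excluded, because a student without influence cannot be told apart from one whose test specific variation is all measurement error.

Now let $G=\rho M$ with $|\rho|<1$, where $M\neq0$ is known and has zero diagonal and absolute row sums of at most one. Let the true value be $\rho_0\ne0$. We say that $T$ tests *suffice* if $\rho_0$ is identified at every regular distribution. They *fail* if, on a dense subset of $\mathcal P_T(\rho_0M)$, the identified set contains an open interval around $\rho_0$. We call $M$ *paired* if every student who influences anyone belongs to a pair whose members influence each other and nobody else.

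**Corollary 4.1.** *For every $\rho_0\ne0$ the following holds.*

| Network | Tests that fail | Tests that suffice |
|---|---|---|
| Linear-in-means, $n\ge3$ | $T=2$ | $T=3$ |
| Paired, $n\ge4$ | $T\le3$ | $T=4$ |
| Linear-in-means, $n=2$ | $T\le4$ | $T=5$ |

*For $n\ge4$, three tests suffice for every $M$ that is not paired.*

When $T$ tests fail, no estimator is consistent throughout any neighborhood of any distribution in $\mathcal P_T(\rho_0M)$. This does not rule out informative bounds, or identification at particular distributions.

Theorem 4.2 also covers endogenous peer effects with an unknown network.

**Corollary 4.2.** *Let $y_t=\mu+\alpha_t\mathbf 1+p_t+e_t$ with $p_t=Wp_t+v_t$, where $v_t$ takes the place of $u_t$ in Assumption 2. Let $W$ be unknown, with zero diagonal and absolute row sums below one. Suppose that $n\ge4$, that the true $W$ is nonnegative, and that every student reaches at least two others along directed paths of influence. Then three tests identify $W$ at every regular distribution.*

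To estimate an unrestricted $G$, let $T=3$. At a regular distribution there are bounded functions $h^1,\dots,h^J$ such that $\mathcal V_3(0)$ and the polynomials $H_j=E[h^j(w)(x'z)^3]$ span $\mathcal V_3(G_0)$. Take such instruments and let $\hat H_j$ be the sample analogues. Fix an inner product on the cubic polynomials, and let $\Pi_G$ be the projection onto the orthogonal complement of $\mathcal V_3(G)$.

**Theorem 4.3.** *Let $n\ge4$. Let $\mathcal G_0\subset\mathcal G$ be a compact set of matrices with at least two nonzero entries in every column, and let $G_0\in\mathcal G_0$. Suppose that $C$ classrooms are drawn independently from a regular $P\in\mathcal P_3(G_0)$. If $\hat G$ minimizes $\sum_j|\Pi_G\hat H_j|^2$ over $\mathcal G_0$, then $\hat G-G_0=O_p(C^{-1/2})$.*

## 5 Conclusions

Parallel tests separate peer effects from sorting, test specific teacher effects and measurement error at the same time. The number of tests needed does not grow with class size. In the linear-in-means model two tests can detect a peer effect and three can measure it. Three tests also recover an unknown matrix of peer effects under a mild condition on its columns.

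The results rely on a linear production function and on teacher effects that shift all classmates equally in a given test. Parallelism restricts distributions, whereas the core assumption of KPZ restricts means. It is most credible for alternate forms of one test. Estimators based on third or fifth moments are likely to need many classrooms, and we have not applied them to data.

## Appendix

## A Proofs

### A.1 Moment Restrictions

**Proof of Theorem 2.1.** Since $\sum_t\omega^t=0$, we have $z=\sum_{k=0}^{2n}\zeta_kb_k$. Thus $f(z)$ is a homogeneous polynomial of degree $T$ in the $\zeta_k$, with coefficients that depend only on $G$. The coefficient of $\zeta_k^T$ is $f(b_k)$.

Every other monomial contains some $\zeta_k$ with $k\ge1$ to a power $j$ with $0<j<T$. A cyclic shift of $s_k$ multiplies $\zeta_k$ by $\omega$. It leaves $w$, $G$ and the other $\zeta_l$ unchanged, and it preserves the joint distribution. The conditional mean of the monomial therefore equals $\omega^j$ times itself, and so is zero.

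Finally, the permutation $t\mapsto-t$ modulo $T$ of $s_k$ conjugates $\zeta_k$. Hence $\kappa_k$ is real for $k\ge1$. ∎

**Lemma A.1.** *Under Assumptions 1–3 there are functions $\psi_1,\dots,\psi_n$, none of them constant on any neighborhood of zero, such that for all $\xi\in\mathbb R^n$ near zero and $k=1,\dots,n$,*
$$E[\zeta_k^Te^{\mathrm i\xi'w}\mid G]=\psi_k(b_k'\xi)\,E[e^{\mathrm i\xi'w}\mid G].$$

*Proof.* Let $\phi$ be the characteristic function of $F_k$, and take $a$ near zero so that $\phi(a)\ne0$. Put
$$S(\epsilon)=\sum_{j=0}^T\frac{E[u_{k1}^je^{\mathrm iau_{k1}}]}{\phi(a)}\frac{\epsilon^j}{j!}.$$
This is the Taylor polynomial of $\phi(a+\cdot)/\phi(a)$, evaluated at $-\mathrm i\epsilon$. Modulo $\epsilon^{T+1}$ we therefore have $\log S(\epsilon)=\sum_{j=1}^Tc_j\epsilon^j/j!$, where $c_j=(-\mathrm i)^j(\log\phi)^{(j)}(a)$. Because $\sum_t\omega^{jt}=0$ for $0<j<T$,
$$\prod_{t=1}^TS(\omega^t\epsilon)=1+Tc_T\,\epsilon^T/T!\pmod{\epsilon^{T+1}}.$$
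By independence across tests, the coefficient of $\epsilon^T/T!$ on the left is $E[\zeta_k^T\exp(\mathrm ia\sum_tu_{kt})]/\phi(a)^T$.

Given $G$, the variable $\xi'w$ is the sum of $(b_k'\xi)\sum_tu_{kt}$ and a term independent of $s_k$. The identity follows with $\psi_k=T(-\mathrm i)^T(\log\phi)^{(T)}$.

If $\psi_k$ were constant near zero, then $\phi$ would be the exponential of a polynomial near zero. A characteristic function that agrees with an entire function near zero agrees with it everywhere. By the theorem of Marcinkiewicz, a characteristic function that is the exponential of a polynomial is normal or degenerate (for both facts see Lukacs, 1970, Chapter 7). This contradicts Assumption 3. ∎

**Proof of Theorem 3.1.** (i) Given $w$, each $m_j$ is a cubic in $z$ that vanishes at $\mathbf 1$. The deviations of $\iota_k$ from its mean are $1-1/n$ in position $k$ and $-1/n$ elsewhere. Since $\sum_ih_i=0$, the $h$-weighted sums of their first, second and third powers are
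$$h_k,\qquad(1-2/n)h_k,\qquad(1-3/n+3/n^2)h_k.$$
Let $r=\rho/(n-1)$. Then $b_k=(1-r)\iota_k+r\mathbf 1$, which has mean $(1+\rho)/n$. Hence
$$m_j(\iota_k)=h_k,\qquad m_j(b_k)=(1+\rho)^j(1-r)^{3-j}h_k.$$
The cubics that define $N$ and $D$ thus vanish at $\mathbf 1$ and at every $\iota_k$. At $b_k$ they equal, respectively,
$$(1-r)(\rho+r)^2h_k\qquad\text{and}\qquad(1-r)(\rho+r)\frac n{n-1}h_k.$$
As $\rho+r=\rho n/(n-1)$, part (i) follows from (2). In the same way, the quadratic in (5) vanishes at $\mathbf 1$ and $\iota_k$ and equals $(1-r)(\rho+r)h_k$ at $b_k$, which proves (5).

(ii) The $g_c$ are independent with mean zero, and $g_c$ and $D_c$ have bounded moments of order $2+\eta/3$. Lyapunov's theorem and the weak law of large numbers for $g_c^2$ give the first claim.

For the second, write $\hat\rho-\rho=\sum_cg_c/\sum_cD_c$ and note that $C^{-1}\sum_c(D_c-ED_c)\to_p0$. This gives the rate. It also gives $C^{-1}\sum_c[(N_c-\hat\rho D_c)^2-g_c^2]\to_p0$, and Slutsky's theorem completes the proof. ∎

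**Proof of Theorem 3.2.** Let $f_1=z_i^2z_j^2(z_i-z_j)$ and $f_2=z_iz_j(z_i-z_j)^3$. Both vanish at any vector whose entries $i$ and $j$ are equal or include a zero. This covers every loading except $b_i$ and $b_j$. At $b_i$ the two polynomials equal $A_{ij}\rho^2(1-\rho)$ and $A_{ij}\rho(1-\rho)^3$, and at $b_j$ they take the opposite values. Theorem 2.1 now yields (4), together with
$$E[f_2\mid w_i,w_j]=\rho(1-\rho)^3E[A_{ij}(\zeta_i^5-\zeta_j^5)\mid w_i,w_j].$$
The function $\rho/(1-\rho)^2$ is strictly increasing on $(-1,1)$, which gives identification.

Under Assumption 3, apply Lemma A.1 with $\xi$ supported on $\{i,j\}$:
$$E[A_{ij}(\zeta_i^5-\zeta_j^5)e^{\mathrm i\xi'w}]=\big[\psi_i(\xi_i+\rho\xi_j)-\psi_j(\xi_j+\rho\xi_i)\big]E[A_{ij}e^{\mathrm i\xi'w}].$$
The last factor is nonzero near $\xi=0$. The arguments of $\psi_i$ and $\psi_j$ can be varied separately because $|\rho|<1$. Since $\psi_i$ is not constant, the expression is nonzero for some $\xi$. ∎

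### A.2 The Identification Criterion

**Proof of Theorem 4.1(i).** If $P$ is regular and $G\in\Theta(P)$, then $\mathcal V_T(G_0)=\mathcal W(P)\subseteq\mathcal V_T(G)$ by Theorem 2.1.

Let Assumption 3 hold and take $h(w)=e^{\mathrm i\xi'w}$ with $\xi$ near zero, so that $Eh(w)\ne0$. Theorem 2.1 and Lemma A.1 give
$$\sum_{k=1}^n\psi_k(b_k'\xi)(b_k'x)^T\in\mathcal W(P).$$
Choose a small $a$ with $\psi_k(a)\ne\psi_k(0)$, and solve $(I+G_0)'\xi=a\iota_k$. Subtracting the same expression at $\xi=0$ shows that $(b_k'x)^T\in\mathcal W(P)$. Hence $P$ is regular. In particular, exponential $u_{kt}$ and independent normal errors give a regular $P^*\in\mathcal P_T(G_0)$.

A distribution is regular if and only if finitely many of the polynomials $E_P[h(w)(x'z)^T]$ form a basis of $\mathcal V_T(G_0)$ modulo $\mathcal V_T(0)$. This says that a determinant is nonzero. Its entries are linear and continuous in $P$, so the regular set is open.

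For any $P$, evaluate the determinant that is nonzero at $P^*$ along $(1-\epsilon)P+\epsilon P^*$. It is a nonzero polynomial in $\epsilon$, and so is nonzero for all small $\epsilon>0$. The regular set is therefore dense. ∎

**Proof of Theorem 4.1(ii).** Write $b_k^0$ for the loadings at $G_0$ and $b_k$ for those at $G$. All limits are taken as $G\to G_0$ subject to $\mathcal V_T(G)=\mathcal V_T(G_0)$.

*Step 1: Relating the loadings.* Choose a basis of $\mathcal V_T(G_0)$ from the $(b_k^{0\prime}x)^T$. For $G$ near $G_0$, the corresponding $(b_k'x)^T$ are a basis of the same space. The differences $(b_k^{0\prime}x)^T-(b_k'x)^T$ lie in that space and tend to zero, so their coordinates in this basis are real and tend to zero. We obtain, for $j=T$, real matrices $\Lambda^{(j)}\to I$ with
$$(b_k^{0\prime}x)^j=\sum_{l=0}^{2n}\Lambda^{(j)}_{kl}(b_l'x)^j,\qquad k=0,\dots,2n. \tag{6}$$
Fix $v_k$ with $b_k^{0\prime}v_k=1$ and differentiate $T-j$ times in the direction $v_k$. This gives (6) for every $j=1,\dots,T$, with $\Lambda^{(j)}_{kl}=\Lambda^{(T)}_{kl}(b_l'v_k)^{T-j}$. Again $\Lambda^{(j)}\to I$.

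*Step 2: A dense class.* Introduce an additional vector $s_0\in\mathbb R^T$ with loading $b_0=\mathbf 1$, and let $L=(\mu,\alpha,s_0,\dots,s_{2n})$. Then
$$y_t=\mu+\alpha_t\mathbf 1+\sum_{k=0}^{2n}b_ks_{kt}.$$
The model is unchanged, because $s_0$ can be absorbed into $\alpha$. Call a distribution of $L$ *invariant* if it is preserved by permutations within each $s_k$. Every $P\in\mathcal P_T(G_0)$ comes from an invariant distribution with $s_0=0$.

Add independent normal noise with a small common variance to all coordinates of $L$. Since $P$ has a density, this changes $P$ arbitrarily little in norm. Now $L$ has an invariant density $f$.

Hermite functions span a dense subspace of the Schwartz space, and hence of $L^2$ with weight $1+|L|^{2T}$. Approximate $\sqrt f$ by a real polynomial times $e^{-|L|^2/2}$, square, average over the permutations and normalize. Then mix in a small multiple of the standard normal density $\varphi$. This approximates $f$ in weighted $L^1$ by a probability density
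$$f_0(L)=p(L)e^{-|L|^2}+\eta\varphi(L),$$
where $p\ge0$ is an invariant polynomial and $\eta>0$. As $Y$ is linear in $L$, the distributions $P_0$ generated by such $f_0$ and $G_0$ are dense in $\mathcal P_T(G_0)$. Fix one of them.

*Step 3: An equivalent latent distribution.* Let $(\lambda,\tau,\sigma_0,\dots,\sigma_{2n})$ be the Fourier variables of $L$, and put $\pi_{kj}=\sum_t\sigma_{kt}^j$ for $j=1,\dots,T$. A symmetric polynomial in $T$ variables is a polynomial in their first $T$ power sums. The Fourier transform of $f_0$ can therefore be written as
$$\Psi(\lambda,\tau,\pi)=R(\lambda,\tau,\pi)e^{-Q/4}+\eta e^{-Q/2},\qquad Q=|\lambda|^2+|\tau|^2+\sum_k\pi_{k2},$$
with $R$ a polynomial. The characteristic function of $P_0$ at $(x_1,\dots,x_T)$ is $\Psi$ evaluated at
$$\lambda=\sum_tx_t,\qquad\tau_t=\mathbf 1'x_t,\qquad\pi_{kj}=\sum_t(b_k^{0\prime}x_t)^j. \tag{7}$$

In $\Psi$, replace each $\pi_{kj}$ by $\sum_l\Lambda^{(j)}_{kl}\pi_{lj}$. This turns $Q$ into a diagonal quadratic form in $(\lambda,\tau,\sigma)$ with matrix $\Delta\to I$. It turns $R$ into a polynomial of bounded degree whose coefficients converge to those of $R$. Let $f_G$ be the inverse Fourier transform of the result. It is invariant, because the result depends on $\sigma$ only through power sums.

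By (6), evaluating the new transform at $\sigma_{kt}=b_k'x_t$, with $\lambda$ and $\tau$ as in (7), gives exactly the characteristic function of $P_0$. Thus $f_G$ and $G$ generate $P_0$. Since $P_0$ is real, we may replace $f_G$ by its real part.

*Step 4: Positivity.* We have
$$f_G(L)=p_G(L)e^{-L'\Delta^{-1}L}+\eta\varphi_\Delta(L),$$
where $\varphi_\Delta$ is the $\mathcal N(0,\Delta)$ density and $p_G$ is a real polynomial of bounded degree whose coefficients converge to those of $p$. Consequently
$$\sup_L\frac{|p_G(L)-p(L)|\,e^{-L'\Delta^{-1}L}}{\varphi_\Delta(L)}\to0.$$
Once this supremum is below $\eta$, the inequality $p\ge0$ implies $f_G\ge0$. Then $f_G$ is an invariant probability density with moments of all orders, and $P_0\in\mathcal P_T(G)$. ∎

**Proof of Theorem 4.1(iii).** We keep the notation above and set $T=2$. The vector $s_0$ can again be absorbed into $\alpha$ by enlarging $\mathcal Z^*$.

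After small normal noise is added to all $s_{kt}$, the distribution $P$ is an average, in a separable weighted $L^1$ space, of distributions with constant $(\mu,\alpha)$ and independent shocks that have fixed densities. It is therefore a limit of finite mixtures of them. The set of distributions with the asserted property is convex, so it is enough to approximate one such component.

As in Step 2, approximate the density of each $s_{kt}$ by a nonnegative polynomial times $e^{-s^2}$, the same for both $t$. Next add independent $\mathcal N(0,v_k-1/2)$ noise to $s_{k1}$ and $s_{k2}$. Let $(\mu,\alpha,v)$ have a smooth compactly supported density $g$, with $(\mu,\alpha)$ close to their original values and each $v_k$ slightly above $1/2$. These changes are arbitrarily small in norm, and the shocks remain conditionally i.i.d.

Let $P_G$ be the distribution generated by these latent variables and $G$. Put $q_k=\sum_t(b_k'x_t)^2$, and note that $\sum_tb_k'x_t=b_k'\lambda$. The characteristic function of $P_G$ is
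$$R_G(\lambda,q)\int\exp(\mathrm i\lambda'\mu+\mathrm i\tau'\alpha-q'v/2)\,g\,d\mu\,d\alpha\,dv,$$
where $R_G$ is a polynomial whose coefficients are continuous in $G$.

Let $\Gamma_G(\nu)$ be the signed measure whose transform is the integral in this display with $\nu$ in place of $g$. If $\nu\ge0$ has compact support in $\{v>0\}$, then $\Gamma_G(\nu)$ is a nonnegative multiple of a distribution with conditionally i.i.d. normal shocks. Integration by parts gives
$$P_G=\Gamma_G(\nu_G),\qquad\nu_G=\operatorname{Re}\,R_G(\mathrm i\partial_\mu,2\partial_v)g.$$
The functions $\nu_G$ vanish off the support of $g$ and converge uniformly to $\nu_{G_0}$.

By (6), $\Gamma_{G_0}(\nu)=\Gamma_G(\nu^\Lambda)$, where $\nu^\Lambda$ is the density of the image of $\nu$ under $v\mapsto\Lambda^{(2)\prime}v$. If $\nu$ is continuous with compact support, then $\nu^\Lambda\to\nu$ uniformly.

Choose a continuous probability density $g_1$ with compact support in $\{v>0\}$ that is positive on the support of $g$. For $0<\eta<1$,
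$$(1-\eta)P_{G_0}+\eta\Gamma_{G_0}(g_1)=(1-\eta)P_G+\Gamma_G\big(\eta g_1^\Lambda+(1-\eta)(\nu_{G_0}^\Lambda-\nu_G)\big).$$
The difference $\nu_{G_0}^\Lambda-\nu_G$ tends to zero uniformly, and it is eventually supported on a set where $g_1^\Lambda$ is bounded away from zero. The last argument of $\Gamma_G$ is thus nonnegative for $G$ near $G_0$. The left side then belongs to the conditionally i.i.d. model for all such $G$. It tends to $P_{G_0}$ as $\eta\to0$. ∎

### A.3 The Number of Tests

**Lemma A.2** (Lovitz and Petrov, 2023). *Let $a_1,\dots,a_m$ be nonzero vectors that span a space of dimension $d$. If the polynomials $(a_l'x)^T$ form a minimal linearly dependent set, then $m\ge T(d-1)+2$.*

*Proof.* Corollary 10 of Lovitz and Petrov concerns $m\ge2$ nonzero product tensors with $T\ge2$ factors, whose $j$-th factors span a space of dimension $d_j$. It states that if $m\le\sum_j(d_j-1)+1$, the tensors can be divided into two nonempty sets whose spans meet only in zero. A minimal dependent set admits no such division. Apply this to the tensors $a_l^{\otimes T}$. ∎

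For $l=1,\dots,n$, entry $l$ of both $\iota_l$ and $b_l$ equals one, and all other entries are smaller in absolute value. Hence two loadings are proportional only if they are equal, even when they belong to different matrices in $\mathcal G$.

**Lemma A.3.** *Let $G\in\mathcal G$.*

*(i) A subspace of dimension $d$ contains at most $2d$ distinct loadings if $d<n$, and at most $2d+1$ if $d=n$.*

*(ii) If $n\ge3$, a two-dimensional subspace that contains $\mathbf 1$ contains at most two other distinct loadings.*

*Proof.* The columns of $I+G$ are independent, and so are any $n$ of the vectors $\iota_1,\dots,\iota_n,\mathbf 1$. This proves (i). It also proves (ii) when the subspace contains no unit vector.

If the subspace contains $\iota_i$, its vectors have equal entries in all positions other than $i$. There are at least two such positions, so the subspace contains neither $\iota_l$ nor $b_l$ for $l\ne i$. ∎

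**Proof of Theorem 4.2.** Let $a$ be column $k$ of $I+G_0$, with $a\ne\iota_k$. Suppose that $a$ differs from column $k$ of $I+G$. Then $a$ is not proportional to any loading of $G$. By Theorem 4.1(i), however, $(a'x)^T\in\mathcal V_T(G)$.

Take a smallest set of loadings of $G$ whose $T$-th powers have $(a'x)^T$ in their span. Together with $a$ they give a minimal dependent set of $m$ powers. The $m$ vectors span a space $U$ of dimension $d\ge2$. Lemmas A.2 and A.3(i) imply
$$T(d-1)+2\le m\le2d+1+1\{d=n\},$$
and therefore
$$(T-2)(d-1)\le1+1\{d=n\}.$$
This is impossible for $T\ge5$, which proves (c). For $T=4$ it requires $d=n=2$, which proves (b).

For $T=3$ and $n\ge4$ it requires $d=2$ and $m=5$. The plane $U$ then contains four distinct loadings, so $\mathbf 1\notin U$ by Lemma A.3(ii). The four loadings must be two unit vectors and two columns of $I+G$. Since $a\in U$ has a nonzero $k$-th entry,
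$$U=\operatorname{span}(\iota_k,\iota_j)\ \text{ for some }j,\qquad b_k,b_j\in U,\qquad b_k\ne\iota_k,\qquad b_j\ne\iota_j. \tag{8}$$
In particular, column $k$ of $G_0$ has only one nonzero entry. This proves (a). ∎

**Proof of Corollary 4.1.** *Sufficiency.* Any nonzero column of $\rho_0M$ determines $\rho_0$. The last two rows of the table thus follow from Theorem 4.2(b) and (c).

Let $n\ge4$ and $T=3$, and suppose that some $\rho\ne\rho_0$ generates the same regular distribution. Then (8) holds for every nonzero column $k$ of $M$. It says that $k$ and $j$ influence each other and nobody else, so $M$ is paired.

For the linear-in-means model with any $n\ge3$, consider the cubics that define $D$ with constant $h$. They vanish at $\mathbf 1$ and at the unit vectors, and their values at $b_1,\dots,b_n$ fill a space of dimension $n-1$. Hence $\dim\mathcal V_3(G_0)\ge\dim\mathcal V_3(0)+2$. If $\kappa_1=\dots=\kappa_n$ almost surely, then (2) gives $\dim\mathcal W(P)\le\dim\mathcal V_3(0)+1$, and $P$ is not regular.

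At a regular $P$, let $h$ be the vector of deviations of $\kappa_1,\dots,\kappa_n$ from their mean, divided by one plus its length. Then $ED\ne0$ by (3), and every compatible $\rho$ equals $EN/ED$.

*Failure.* By Theorem 4.1(ii), it is enough to show that $\mathcal V_T(\rho M)$ is the same for all $\rho\ne0$. Differentiation carries this property to smaller $T$.

In the linear-in-means model, with $r=\rho/(n-1)$,
$$(b_k'x)^2=(1-r)^2x_k^2+2r(1-r)x_k(\mathbf 1'x)+r^2(\mathbf 1'x)^2.$$
Thus $\mathcal V_2(\rho M)$ is spanned by $\mathcal V_2(0)$ and the polynomials $x_k(\mathbf 1'x)$, whatever the value of $\rho\ne0$.

For the other two rows, the Vandermonde determinant shows that the $T$-th powers of $T+1$ pairwise nonproportional linear forms in two variables span all binary forms of degree $T$. In a paired network, each pair has four such loadings, so they span all cubics in the pair's two variables. For the linear-in-means model with $n=2$ there are five such loadings, and they span all binary quartics. ∎

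**Proof of Corollary 4.2.** Column $k$ of $(I-W)^{-1}$ solves $a=\iota_k+Wa$. For $i\ne k$ this gives $|a_i|<\max_l|a_l|$, so entry $k$ is strictly the largest in absolute value. Let $\Delta$ be the diagonal part of $(I-W)^{-1}$. Then (1) holds with $I+G=(I-W)^{-1}\Delta^{-1}$, $G\in\mathcal G$ and $u_t=\Delta v_t$.

For the true $W$, the expansion $(I-W)^{-1}=\sum_{j\ge0}W^j$ shows that every column of $G$ has at least two nonzero entries. Theorem 4.2(a) identifies $G$. Scaling the rows of $(I+G)^{-1}$ to have unit diagonal recovers $I-W$. ∎

**Lemma A.4.** *Let $n\ge4$, let $G\in\mathcal G$ have at least two nonzero entries in every column, and let $1\le k\le n$. If $\delta\in\mathbb R^n$ and $(b_k'x)^2(\delta'x)\in\mathcal V_3(G)$, then $\delta$ is proportional to $b_k$.*

*Proof.* Write, with real coefficients,
$$3(b_k'x)^2(\delta'x)=c(\mathbf 1'x)^3+\sum_{i=1}^nd_ix_i^3+\sum_{l=1}^nf_l(b_l'x)^3. \tag{9}$$
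Let $B=I+G$ and $U=\operatorname{span}(b_k,\mathbf 1)$. Put $a_k=\delta$ and $a_l=-f_lb_l$ for $l\ne k$. Differentiating (9) in a direction $v\perp U$ gives
$$B\operatorname{diag}(a_l'v)B'=\operatorname{diag}(d_iv_i).$$
Hence $B_{il}\,a_l'v=d_i(B^{-1})_{li}v_i$ for all $v\perp U$. It follows that $a_l\in U+\mathbb R\iota_i$ whenever $B_{il}\ne0$, which holds for at least three $i$.

If $a_l\notin U$, the three-dimensional space $U+\mathbb Ra_l$ would contain $\mathbf 1$ and three unit vectors. This is impossible for $n\ge4$. So all $a_l$ lie in $U$, and the display then shows that all $d_i\iota_i$ lie in $U$.

Only loadings in $U$ therefore occur in (9). By Lemma A.3(ii), these are $b_k$, $\mathbf 1$ and at most one more. Use the coordinates $p=b_k'x$ and $q=\mathbf 1'x$. The cube of a third loading has a nonzero $pq^2$ term, while no other term of (9) has one. Its coefficient is thus zero. The right side then has no $p^2q$ term, and so $\delta$ is proportional to $b_k$. ∎

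**Proof of Theorem 4.3.** On $\mathcal G_0$ the $2n+1$ loadings are distinct. Their cubes are independent, because a minimal dependent subset would have $d\ge2$ and $3d-1\le2d+1\{d=n\}$, which is impossible for $n\ge4$. Hence $\Pi_G$ is continuous on $\mathcal G_0$.

Finite sixth moments give $\hat H_j-H_j=O_p(C^{-1/2})$. Since $\Pi_{G_0}H_j=0$, the definition of $\hat G$ implies $\Pi_{\hat G}H_j=O_p(C^{-1/2})$. Each $(b_k^{0\prime}x)^3$ is a fixed linear combination of the $H_j$ and an element of $\mathcal V_3(0)$, so
$$\Pi_{\hat G}(b_k^{0\prime}x)^3=O_p(C^{-1/2}),\qquad k=1,\dots,n. \tag{10}$$
By the proof of Theorem 4.2(a), the continuous function $\sum_k|\Pi_G(b_k^{0\prime}x)^3|$ vanishes on the compact set $\mathcal G_0$ only at $G_0$. Thus $\hat G\to_pG_0$.

Let $\hat b_k$ be column $k$ of $I+\hat G$ and put $\delta=b_k^0-\hat b_k$. The $k$-th entry of $\delta$ is zero. Since $\Pi_{\hat G}(\hat b_k'x)^3=0$,
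$$\Pi_{\hat G}(b_k^{0\prime}x)^3=3\,\Pi_{\hat G}\big[(\hat b_k'x)^2(\delta'x)\big]+O(|\delta|^2).$$
By Lemma A.4, the linear map $\delta\mapsto\Pi_G[(b_k'x)^2(\delta'x)]$ is injective on $\{\delta:\delta_k=0\}$ at $G=G_0$. It is also continuous in $G$. With probability tending to one, the norm of the left side is therefore at least a positive constant times $|\delta|$. The result follows from (10). ∎
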